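# Efficient Multiple-Instance Learning with Bags as Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time of multiple-instance learning (MIL) in the model of Doran and Ray, where each bag is a distribution over $\mathbb R^d$. We show that log-concavity of individual bags yields efficient algorithms, with no margin and with an arbitrary distribution over such bags. Suppose that at least a fixed fraction of every positive bag is positive. If negative bags are log-concave, bag labels given by an axis-parallel rectangle are learnable in polynomial time. If positive bags are log-concave, bag labels given by a halfspace are learnable in time $d^{O(\sqrt{\log d})}$. Suppose further, in the second case, that negative instances are covered by negative bags and that the spread of the target score varies by a bounded factor across positive bags. Then the instance-labeling halfspace is properly learnable in polynomial time. Without coverage, fitting a halfspace remains NP-hard, which confirms a conjecture of Doran and Ray for this family of processes. We complement the algorithms with statistical query lower bounds.

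## Introduction

A multiple-instance (MI) learner receives labels for *bags* of instances and none for the instances themselves (Dietterich, Lathrop, and Lozano-Pérez 1997). A positive label says that the bag contains some positive instance. In drug activity prediction, for example, a bag is a molecule, its instances are its conformations, and the molecule is active when some conformation binds. One may want a *bag concept*, which recognizes active molecules, or an *instance concept*, which recognizes binding conformations.

The classical efficient algorithms for MIL draw the instances of all bags from one common distribution (Long and Tan 1998; Blum and Kalai 1998). For unrestricted bags, learning axis-parallel rectangles (APRs) is as hard as learning DNF formulae (Auer, Long, and Srinivasan 1998), and finding a consistent halfspace is NP-hard (Diochnos, Sloan, and Turán 2012). Doran and Ray (2014) proposed that each bag be its own distribution. They proved that few examples suffice under a *coverage* condition: every negative instance comes from a negative bag with probability at least $\gamma>0$. They conjectured that the hardness of MIL is tied to the failure of this condition, but left running time open.

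In this work, we obtain efficient algorithms from the shape of the individual bags. A molecule fluctuating in a convex energy well has a log-concave Gibbs distribution. Gaussians, Gaussians truncated to convex sets, and uniform distributions on convex sets are also log-concave. So are point masses, and hence log-concavity of the bags by itself places no restriction on the overall instance distribution.

Let $\pi$ be a lower bound on the fraction of positive instances in a positive bag. We give three algorithms, each polynomial in the inverse accuracy and inverse failure probability.

1. **Instance concepts.** Suppose that positive bags are log-concave, that coverage holds, and that the standard deviation of the target score varies by a factor of at most $\kappa$ across positive bags. Then halfspaces are properly learnable in time $d^{\tilde O(\kappa/\pi)}\,\mathsf{poly}(1/\gamma)$ (Theorem 1). Without coverage, fitting a halfspace is NP-hard already for $\kappa=1$ and constant $\pi$ (Theorem 2).
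2. **Bag concepts for APRs.** If each negative bag is a mixture of at most $L$ log-concave distributions, the bag concept is learnable in time $d^{O(L\log(2/\pi))}$ (Theorem 3).
3. **Bag concepts for halfspaces.** If positive bags are log-concave, with arbitrary means and covariances, the bag concept is learnable in time $d^{O(\sqrt{\log d})}$ for fixed $\pi$ (Theorem 4).

For comparison, we show that statistical query algorithms need $d^{\Omega(\log d/\log\log d)}$ for the third task when bags are unrestricted, even with $\pi=3/4$. For such algorithms, the exponents in the second and third results must grow as $\pi$ decreases, and the first result fails without a bound on $\kappa$ (Theorem 5).

## Bags as Log-Concave Distributions

Instances lie in $\mathbb R^d$, $d\ge2$, and are labeled by an unknown $f:\mathbb R^d\to\{0,1\}$. A bag $B$ is a probability distribution over instances. An *MI process* is a distribution over labeled bags $(B,Y)$ such that $B(f=1)=0$ whenever $Y=0$. We write $\Pr$ for the law of $(B,Y,x)$ with $x\sim B$, and $\Pr_+$ for this law conditioned on $Y=1$.

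**Definition 1** (Witness rate and coverage)**.** *A process has* witness rate $\pi$ *if $B(f=1)\ge\pi$ for every positive bag. It has* coverage $\gamma$ *if $\Pr(Y=0\mid x)\ge\gamma$ for almost every $x$ with $f(x)=0$.*

Both parameters are as in Doran and Ray (2014; 2016). Coverage implies that every set $H$ satisfies

$$\Pr(x\in H,\ f(x)=0)\le \Pr(x\in H,\ Y=0)/\gamma. \tag{1}$$

The learner knows the parameters. It can draw labeled bags and independent instances from each of them, and every draw counts toward its running time. As is customary with continuous distributions, we treat sampled coordinates as exact and omit from running times a factor polynomial in their bit length. No sample size or exponent depends on that length. We use the standard VC bounds (Blumer et al. 1989) freely. The letters $c,C$ denote positive absolute constants, and $u_\pm=\max(\pm u,0)$.

A log-concave distribution may be supported on an affine subspace. We need three facts. The first two are in Lovász and Vempala (2007), and the third is in Kim and Samworth (2016).

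- **(F1)** Log-concavity is preserved by affine maps and by conditioning on convex sets. A closed halfspace containing the mean has mass at least $1/e$.
- **(F2)** A log-concave real variable of variance 1 has density at most 1. If $U$ is log-concave and $\mathrm E\,U^2\le1$, then $\Pr(|U|>t)\le e^{1-t}$.
- **(F3)** A log-concave density in dimension one or two, with mean zero and identity covariance, is at most $Ce^{-c\|u\|}$ at each point $u$.

Both halfspace algorithms use a polynomial that amplifies the positive part of a bag.

**Lemma 1.** *For $0<\rho\le1/2$ there is a polynomial $p$ of degree $k=O(\rho^{-1}\log^2(1/\rho))$, whose coefficients have total absolute value $2^{O(k)}$, such that:*

1. *$p(t)\le0$ for $t\le0$, $p(t)\ge0$ for $t\ge0$, and $p(t)\ge5/\rho$ for $t\ge\rho$.*
2. *If $\Pr(U<-t)\le e^{1-t}$ for all $t>0$, then $\mathrm E\,[p(U)_-^2]\le1/4$.*
3. *If also $\Pr(U\ge\rho)\ge\rho$, then $\mathrm E\min(p(U),5/\rho)\ge9/2$.*

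*Proof.* Take $p(t)=c_0\,t\,T_g(1+t/(16g))^2$, where $T_g$ is the Chebyshev polynomial of degree $g$. The Chebyshev factor has absolute value at most 1 for $t\in[-32g,0]$, and at most $(|t|/(8g))^g\le e^{|t|/8}$ for $t<-32g$. Thus $p(t)^2\le c_0^2t^2e^{|t|/2}$ for $t\le0$, which gives item 2 for a small constant $c_0$.

For $u\ge0$ we have $T_g(1+u)\ge\frac12(1+\sqrt{2u})^g$. Hence $p(t)\ge c_0\rho\,2^{\sqrt{\rho g/2}}/4$ for $t\ge\rho$, which gives item 1 for a suitable $g=O(\rho^{-1}\log^2(1/\rho))$. Item 3 follows from the first two. The Taylor coefficients of $T_g$ at 1 are nonnegative, so the coefficients of $p$ have total absolute value $p(1)=2^{O(k)}$. □

## Learning Accurate Instance Concepts Efficiently

In this section $f=\mathbb 1[\ell^*>0]$ for an affine function $\ell^*$, the *target score*.

**Definition 2** (Spread ratio)**.** *A process has* spread ratio $\kappa$ *if $\ell^*$ can be scaled so that its standard deviation within every positive bag lies in $[1,\kappa]$.*

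This condition concerns only the target direction. In all other directions the bags may be arbitrarily elongated or degenerate. We fix this scaling and put $\Lambda=\kappa(2+\ln(1/\pi))$. In a log-concave positive bag, (F2) and the witness rate force the mean of $\ell^*$ to be at least $\kappa-\Lambda$. Applying (F2) again, we obtain

$$B(\ell^*<-t\Lambda)\le e^{1-t},\qquad \mathrm E_B[(\ell^*_-)^2]\le\Lambda^2,\qquad B(\ell^*\ge\pi/2)\ge\pi/2. \tag{2}$$

The algorithm first finds a *seed*: a region that meets most positive bags and avoids the negative bags. By coverage, the seed is almost entirely positive. The algorithm then grows this region.

To see how it can grow, consider an instance just outside the region that enters it after a small step toward another instance of the same bag. Such an instance can rarely have a very negative score. If many positives are still missing, however, it often has a clearly positive score. The next lemma quantifies both statements.

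**Lemma 2.** *Let $B$ be a log-concave positive bag as above, let $\ell$ be affine, and let $0<\tau\le1/2$. Draw $x,x'$ independently from $B$, and put*

$$x_\tau=(1-\tau)x+\tau x',\qquad G=\mathbb 1[\ell(x)\le0<\ell(x_\tau)]\,\min(\ell^*(x),1).$$

*(a) $\mathrm E\,G_-\le3\kappa\tau^{4/3}+C\Lambda\,B(\ell>0,\ \ell^*\le0)^{1/6}$.*

*(b) If $B(\ell>0,\ \ell^*>0)$ and $B(\ell\le0,\ \ell^*>0)$ are both at least $\beta>0$, then $\mathrm E\,G_+\ge\tau\beta^{9/2}/400$.*

*Proof.* If $\ell$ is constant on $B$, then $G=0$ and (b) is vacuous. Otherwise, scale $\ell$ to have variance 1 under $B$.

(a) The event $\ell(x)\le0<\ell(x_\tau)$ requires either $|\ell(x')-\ell(x)|>\tau^{-1/3}$ or $-\tau^{2/3}<\ell(x)\le0$. By Chebyshev's inequality and (F2), its probability is at most $3\tau^{2/3}$. When $\ell^*(x_\tau)>0$, we have $\ell^*(x)_-\le\tau|\ell^*(x')-\ell^*(x)|$. By Cauchy–Schwarz, this case contributes at most $\sqrt6\,\kappa\tau^{4/3}$.

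In the remaining case, $x_\tau$ lies in $A=\{\ell>0,\ \ell^*\le0\}$. The map $(\ell,\ell^*)$ sends $B$ to a log-concave law on an affine space of dimension one or two. Choose coordinates in which (F3) applies to its density $\varphi$. If $v=(1-\tau)u+\tau u'$, then $\min(\varphi(u),\varphi(u'))\le\varphi(v)$. Therefore $\varphi(u)\varphi(u')$ is at most both $C\varphi(v)$ and $C\varphi(u')$, and so at most $C\sqrt{\varphi(v)\varphi(u')}$. Integrating over $u'$, with a Jacobian of at most 4, shows that the image of $x_\tau$ has density at most $C\sqrt\varphi$. Identifying $A$ with its image and applying Hölder's inequality,

$$\Pr(x_\tau\in A)\le C\Big(\int_A\varphi\Big)^{1/3}\Big(\int\varphi^{1/4}\Big)^{2/3}\le C\,B(A)^{1/3}.$$

By Cauchy–Schwarz and (2), this case contributes at most $C\Lambda B(A)^{1/6}$.

(b) Let $g$ be the density of $\ell(x)$ on the event $\ell^*(x)\ge\beta/2$, without renormalization. It is log-concave and at most 1. By (F2), it has mass at least $\beta/2$ on each side of zero, and hence mass at least $\beta/4$ on $(-\infty,-\beta/4]$. By Chebyshev's inequality, all but $\beta/8$ of its mass lies in an interval of length $2\sqrt{8/\beta}$. Thus $g\ge\beta^{3/2}/50$ at some point of $(-\infty,-\beta/4]$ and at some positive point. By log-concavity, the same bound holds throughout $[-\beta/4,0]$.

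Independently, $\ell(x')\ge\beta/2$ with probability at least $\beta/2$. If also $-\tau\beta/2<\ell(x)\le0$ and $\ell^*(x)\ge\beta/2$, then $G\ge\beta/2$. Hence $\mathrm E\,G_+\ge\frac\beta2\cdot\frac\beta2\cdot\frac{\tau\beta}2\cdot\frac{\beta^{3/2}}{50}$. □

The gain in (b) has order $\tau$, while the main loss in (a) has order $\tau^{4/3}$. We now use this gap to learn the instance concept.

**Theorem 1.** *Suppose that $f$ is a halfspace, the positive bags are log-concave, and the process has witness rate $\pi$, coverage $\gamma>0$, and spread ratio $\kappa$. For some $k=\tilde O(\kappa/\pi)$, there is an algorithm running in time $\mathsf{poly}(d^k,\frac1\gamma,\frac1\epsilon,\frac1\delta)$ that, with probability $1-\delta$, outputs a halfspace $h$ with $\Pr(h(x)\ne f(x))\le\epsilon$.*

*Proof.* It suffices to obtain error $7\epsilon$ and failure probability $O(\delta)$. After estimating $\Pr(Y=1)$, we either find that it is at most $2\epsilon$ and predict 0 everywhere, or may assume that it is at least $\epsilon$. Take $p$ and $k$ from Lemma 1 with $\rho=\pi/(2\Lambda)$.

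*Avoiding negatives.* Let $\eta>0$ be a parameter fixed below. Draw $\mathsf{poly}(d^k,\frac1{\gamma\epsilon\eta},\log\frac1\delta)$ bag-labeled instances, and let $N$ consist of those labeled 0. With probability $1-\delta$, every polynomial threshold set $H$ of degree at most $k$ that avoids $N$ has $\Pr(x\in H,\ Y=0)\le\gamma\epsilon\eta$. By (1), every such set satisfies

$$\Pr(H\cap\{f=0\})\le\epsilon\eta,\qquad {\Pr}_+(H\cap\{f=0\})\le\eta. \tag{3}$$

*The seed.* Draw $m_0=\mathsf{poly}(d^k,\frac1\epsilon,\log\frac1\delta)\ge1/\epsilon$ positive bags, and a sample of $r=\lceil Cm_0/(\rho^2\delta)\rceil$ instances from each. By linear programming, find a polynomial $P$ of degree at most $k$ that is nonpositive on $N$ and has positive average on each sample. By (2), Lemma 1, and Chebyshev's inequality, $p(\ell^*/\Lambda)$ is a solution with probability $1-\delta$.

The average of $P$ is a linear function of a sample's moments. So, by the VC bound, it is positive on a sample from a fresh positive bag with probability at least $1-\epsilon$. Put $H_0=\{P>0\}$ and $\beta=1/(4r)\le\epsilon$. If $B(H_0)<2\beta$, a sample from $B$ misses $H_0$ with probability at least $1/2$. Therefore

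$$B(H_0)\ge2\beta\quad\text{for all but a }2\epsilon\text{ fraction of positive bags}. \tag{4}$$

*Growth.* Set

$$\tau=\Big(\frac{\epsilon\beta^{9/2}}{9600\kappa}\Big)^3,\quad \Delta=\frac{\epsilon\tau\beta^{9/2}}{1600},\quad T=\Big\lceil\frac2\Delta\Big\rceil,\quad \xi=\frac{\epsilon\beta}{2T},\quad m=\Big\lceil\frac{Cd\Lambda^2T}{\xi^2\delta}\Big\rceil.$$

Then $3\kappa\tau^{4/3}=\Delta/2$ and $\xi\le\Delta/4$. Choose an inverse-polynomial $\eta\le\min(\epsilon\beta/2,\ \delta/(mT))$ such that $C\Lambda\eta^{1/6}\le\Delta/2$, where $C$ is the constant of Lemma 2. Only the size of $N$ depends on $\eta$, so these choices are not circular.

In round $t=0,\dots,T-1$, draw $m$ fresh positive bags and two instances $x_i,x_i'$ from each. For $t\ge1$ we have $H_t=\{\ell_t>0\}$, and we let $I$ be the set of indices with $\ell_t(x_i)\le0<\ell_t((1-\tau)x_i+\tau x_i')$. Find an affine $\ell$ such that:

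- (i) $\ell\le0$ on $N$;
- (ii) $\ell(x_i)>0$ whenever $x_i\in H_t$;
- (iii) $\frac1m\sum_{i\in I}\min(\ell(x_i),1)\ge2\Delta$.

These are linear inequalities once auxiliary variables are introduced for the minima. Omit (iii) if $t=0$ or if the system is infeasible. Set $\ell_{t+1}=\ell$ and $H_{t+1}=\{\ell_{t+1}>0\}$. The output is $H_T$.

*Analysis.* Every $H_t$ satisfies (3). Thus, with probability $1-\delta$, in all rounds every sampled $x_i\in H_t$ is positive, and $\ell^*$ satisfies (i) and (ii). By uniform convergence, the frequencies of $H_t\setminus H_{t+1}$ and $H_{t+1}\setminus H_t$ are within $\xi$ of their probabilities in every round. In particular,

$${\Pr}_+(H_t\setminus H_{t+1})\le\xi. \tag{5}$$

Call round $t\ge1$ *productive* if at least an $\epsilon$ fraction of positive bags satisfy the hypothesis of Lemma 2(b) for $\ell_t$. In such a round, we average Lemma 2 over bags, using (3) and Jensen's inequality, and obtain $\mathrm E\,G\ge4\Delta-\Delta$. Since $\mathrm E\,G^2\le1+\Lambda^2$, the score $\ell^*$ satisfies (iii) with probability $1-\delta/T$. Any solution of (iii) is positive on at least $2\Delta m$ of the $x_i$ outside $H_t$. So a productive round increases $\Pr_+(H_t)$ by at least $2\Delta-2\xi\ge3\Delta/2$. It follows that some round $t$ with $1\le t<T$ is not productive.

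For this $t$, (3) and (5) give

$${\Pr}_+(H_0\setminus H_t)+{\Pr}_+(H_t\cap\{f=0\})\le\epsilon\beta.$$

By Markov's inequality and (4), all but a $3\epsilon$ fraction of positive bags have $B(H_t\cap\{f=1\})\ge\beta$. Because the round is not productive, all but a $4\epsilon$ fraction have $B(\{f=1\}\setminus H_t)<\beta$. Hence $\Pr_+(\{f=1\}\setminus H_t)\le5\epsilon$, and by (5) the same quantity for $H_T$ is at most $6\epsilon$. Positive instances occur only in positive bags, and (3) bounds the false positives. The total error is at most $7\epsilon$. □

Without coverage, the data need not determine the instance concept. One can still ask for approximate *minimum one-sided disagreement*, the objective that Doran and Ray (2014) adopt from Simon (2012). The task is to find a halfspace $h$ with

$$\Pr(h=1,Y=0)\le\epsilon,\qquad \Pr(h=0,Y=1)\le\Pr(f=0,Y=1)+\epsilon. \tag{6}$$

Polynomially many examples always suffice for this task, and the output of Theorem 1 satisfies (6). We now show that coverage is what makes the task computationally easy.

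**Theorem 2.** *Unless $\mathsf{NP}=\mathsf{RP}$, no $\mathsf{poly}(d,\frac1\epsilon)$-time algorithm finds a halfspace satisfying (6) with probability $2/3$ when coverage is not assumed. This holds even if the only positive bag is a standard Gaussian, so that $\kappa=1$, and the witness rate exceeds $0.15$.*

*Proof.* It is NP-complete to decide whether $d$ variables can be given signs so that no triple in a given list has three equal signs (Schaefer 1978). Let $N$ contain the points $\pm\sqrt d\,e_i$, and the points $\pm\sqrt d\,(e_i+e_j+e_l)$ for each listed triple. With equal probabilities, the process outputs either the standard Gaussian as a positive bag, or a point mass at a uniformly random point of $N$ as a negative bag. If $s$ is a valid sign vector, this is an MI process for $f=\mathbb 1[s\cdot x>\sqrt d]$, with $\pi=\Pr(\mathcal N(0,1)>1)>0.15$.

For $\epsilon<1/(2|N|)$, a halfspace satisfying (6) avoids $N$. It can then be written as $\{w\cdot x>\sqrt d\}$, where $|w_i|\le1$ for all $i$ and $|w_i+w_j+w_l|\le1$ for each triple. Suppose some triple has three equal signs in $w$, counting zero as positive. Then one of its entries has absolute value at most $1/3$, so $\|w\|^2\le d-8/9$. The halfspace then has Gaussian mass at most $\pi-c/d$, which violates (6) for $\epsilon<c/(2d)$. Thus the signs of $w$ are a valid assignment. □

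Together, Theorems 1 and 2 confirm the conjecture of Doran and Ray for halfspaces with log-concave positive bags, bounded spread ratio, and constant witness rate. The same optimization problem is NP-hard when $\gamma=0$ and solvable in polynomial time when $\gamma$ is at least inverse-polynomial.

## Relation to Previous Work

The results of Doran and Ray (2014; 2016), and those of Babenko et al. (2011) for manifold bags, bound sample complexity. Xu (2003) fits parametric distributions to bags. Sabato and Tishby (2012) reduce bag learning to a supervised agnostic problem, for which no efficient distribution-free algorithm is known for halfspaces or APRs. Goel and Klivans (2019) allow dependent instances, but their halfspace result requires a margin. Without a margin, bags of constant size can be handled in time $2^{\tilde O(\sqrt d)}$ by the algorithm of Alman, Patel, and Servedio (2026). We know of no earlier polynomial or quasi-polynomial algorithm under the assumptions of Theorem 1, 3, or 4.

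Condition (6) is a form of reliable learning (Kalai, Kanade, and Mansour 2012). Recent algorithms for this and related problems restrict the overall instance distribution. They take it to be Gaussian (Diakonikolas, Ren, and Zarifis 2024), smooth with respect to a well-behaved reference distribution (Lee, Mehrotra, and Zampetakis 2026; Diakonikolas et al. 2026), or log-concave (Diakonikolas, Kane, and Ma 2026). In Theorem 1, the overall distribution can have infinitely many separated modes and no finite moments. Moreover, the exponent of $d$ does not depend on $\epsilon$ or $\gamma$.

Several of our tools have precedents. Linear programming over one-sided Chebyshev approximations was used by Kanade and Thaler (2014). Working near the current decision boundary is in the spirit of localization (Awasthi, Balcan, and Long 2017). In the next section we use center-of-gravity cuts (Levin 1965) and greedy covering (Blumer et al. 1989). We also use the scaling of Forster (2002), which Diakonikolas, Kane, and Tzamos (2021) applied to learning without a margin. The steps we believe to be new are Lemma 2, the use of centroid cuts inside bags, and the comparison of consecutive degrees in Theorem 4.

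## Learning Bag Concepts

For bag concepts we need neither coverage nor a bound on the spread ratio.

**Definition 3** (Bag learning)**.** *An algorithm* learns the bag concept *if, with probability $1-\delta$, it outputs a rule that predicts the label of a fresh bag from $r$ fresh draws with error at most $\epsilon$. The algorithm chooses $r$, and its time bound also covers evaluation of the rule.*

We begin with APRs, which we take to be open. The mean of a log-concave negative bag lies outside the target rectangle, so a single face of the rectangle removes a constant fraction of the bag. What remains is again log-concave. A few faces therefore certify that the bag is negative, whatever the dimension.

**Theorem 3.** *Suppose that $f$ is an APR, the witness rate is $\pi$, and each negative bag is a mixture of at most $L$ log-concave distributions. Then the bag concept is learnable in time $d^{O(L\log(2/\pi))}\,\mathsf{poly}(\frac1\epsilon,\frac1\delta)$.*

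*Proof.* Write the target as $R=\{x:u\cdot x<\theta_u\text{ for all }u\}$, where $u$ ranges over the $2d$ signed coordinate vectors. Draw $m$ bags and $r=O(L^2\pi^{-2}(d+\log\frac m\delta))$ instances from each. With probability $1-\delta/3$, the empirical distribution $X$ of each sample is within $\pi/(100L)$ of its bag on all rectangles. In particular, $X(R)>\pi/2$ for every positive sample.

Let $B$ be a negative bag and $Q$ a rectangle with $B(Q)>0$. Some component of $B$ contributes at least $B(Q)/L$ to this mass. The support of that component is convex and misses $R$. So its mean conditioned on $Q$ satisfies $u\cdot x\ge\theta_u$ for some $u$. By (F1), $B(Q\cap\{u\cdot x\ge\theta_u\})\ge B(Q)/(eL)$. Consequently, every negative sample with $X(Q)>\pi/2$ has some $u$ with

$$X(Q\cap\{u\cdot x\ge\theta_u\})\ge X(Q)/(4L). \tag{7}$$

Given a nonempty set $S$ of negative samples, perform the following trial, starting from $Q_0=\mathbb R^d$. At step $t$, let

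$$S_t=\{X\in S:\ X(Q_t)\le\max(\pi/2,\ (1-1/(4L))^t)\},$$

and abandon the trial if this set is empty. If $X(Q_t)\le\pi/2$, put $q(X,u)=\infty$. Otherwise, let $q(X,u)$ be the largest $q$ with $X(Q_t\cap\{u\cdot x\ge q\})\ge X(Q_t)/(4L)$. Choose $u$ and $X\in S_t$ uniformly, and set $Q_{t+1}=Q_t\cap\{u\cdot x<q(X,u)\}$.

By (7), some $u$ has $q(X,u)\ge\theta_u$ for at least $|S_t|/(2d)$ members of $S_t$. With probability at least $1/(8d^2)$, we choose this $u$ together with a member in the lower half of that group, ordered by $q$. In that case the cut removes nothing from $R$, and $|S_{t+1}|\ge|S_t|/(4d)$.

Stop after $K=\lceil4L\ln(2/\pi)\rceil$ steps. With probability at least $(8d^2)^{-K}$, the test $X(Q_K)>\pi/2$ accepts every positive sample and rejects at least a $(4d)^{-K}$ fraction of $S$. Both properties can be checked, so we repeat the trial until they hold.

Remove the rejected samples and continue. After $T=O((4d)^K\log m)$ rounds, the conjunction of the tests found is consistent with all training labels. Such conjunctions label any $m$ samples in at most $(mr+1)^{2dT}$ ways. Hence $m=d^{O(K)}\,\mathsf{poly}(\frac1\epsilon,\log\frac1\delta)$ suffices for generalization. □

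For halfspaces, the difficulty is that each bag has its own unknown scale along the target direction. The next lemma rescales the bags so that no scale is much larger than the average, in every direction at once. It is a matrix version of Forster scaling, and the proof adapts the reweighting of Cohen et al. (2015).

**Lemma 3.** *Given rational positive semidefinite $n\times n$ matrices $S_1,\dots,S_m$, one can find in polynomial time weights $c_i\ge0$, not all zero, such that $c_i^2S_i\preceq\frac{16n}m\sum_lc_l^2S_l$ for every $i$.*

*Proof.* Clear denominators. The product of the nonzero eigenvalues of an integer positive semidefinite matrix is a positive integer. So there is an $A\ge1$ of polynomial bit length such that every subset sum of the $S_i$ has its nonzero eigenvalues in $[1/A,A]$. Put $\Gamma=2A^2$ and $M=\Gamma^{-m-1}\mathbf I+\sum_lc_l^2S_l$.

Start with all $c_i=1$. While some $\lambda_i=c_i^2\operatorname{tr}(M^{-1}S_i)$ exceeds $8n/m$, halve that $c_i$ and update $M$. Since $\lambda_i\le c_i^2nA\Gamma^{m+1}$, this stops after polynomially many steps. The matrix $M$ only decreases, so an index that has been halved keeps $\lambda_i>2n/m$. As $\sum_i\lambda_i\le n$, some index is never halved. At the end, $c_i^2S_i\preceq\frac{8n}mM$ for all $i$.

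For some $t\in\{0,\dots,m\}$, no $c_i^2$ lies in $[\Gamma^{-t-1},\Gamma^{-t})$. Set the weights below this gap to zero, and let $M'=\sum_lc_l^2S_l$ for the new weights. For $w$ in the range of $M'$,

$$w^\top(M-M')w\le\Gamma^{-t-1}(A+1)\|w\|^2\le\Gamma^{-t}\|w\|^2/A\le w^\top M'w.$$

This proves the required inequality on that range. Both of its sides vanish on the kernel of $M'$, so it holds everywhere. □

Even after this step, scales can differ greatly. We build two scale-free statistics, one even in the weight vector and one odd. Neither is positive on a negative bag, and on every positive bag at least one is positive. We then show that they cannot both be useless over a long run of consecutive degrees.

**Theorem 4.** *Suppose that $f$ is a halfspace, the witness rate is $\pi$, and the positive bags are log-concave. For some $k=O(\pi^{-1}\log^2(2/\pi))$, the bag concept is learnable in time*

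$$(dk)^{O(k+\sqrt{k\log d})}\,\mathsf{poly}\big(\tfrac1\epsilon,\tfrac1\delta\big),$$

*using $(k\log\frac d{\epsilon\delta})^{O(k)}$ draws per bag.*

*Proof.* Append a constant coordinate, so that $n=d+1$ and $f=\mathbb 1[w^*\cdot x>0]$.

*Two averages.* In a positive bag, let $U$ be $w^*\cdot x$ scaled so that $\mathrm E\,U^2=1$. We claim that $\Pr(U\ge\rho)\ge\rho$ for $\rho=c\pi$. If $\mathrm E\,U\ge1/2$, this follows from (F1). Otherwise, either $\operatorname{Var}U\ge1/4$ or $\mathrm E\,U\le-1/2$. Then (F2) or (F3), respectively, bounds the density of $U$ on $[0,\infty)$ by a constant, and the claim follows from $\Pr(U>0)\ge\pi$. Take $p$ and $k$ from Lemma 1. By (F2), $\mathrm E\,p(U)\ge9/2$ and $\mathrm E\,p(-U)\ge-1/2$.

Draw $m$ bags and $r$ instances from each. For a sample $X$ and a vector $w$, define

$$\mu_i=\operatorname*{avg}_{x\in X}(w\cdot x)^i,\quad \sigma=\sqrt{\mu_2},\quad a=\operatorname*{avg}_{x\in X}p\Big(\frac{w\cdot x}\sigma\Big),\quad b=\operatorname*{avg}_{x\in X}p\Big(-\frac{w\cdot x}\sigma\Big).$$

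By (F2) and the Marcinkiewicz–Zygmund inequality, the error of the $i$th empirical moment of $U$ has $L_q$ norm at most $C\sqrt{q/r}\,(Ciq)^i$. Taking $q=O(\log(km/\delta))$ and $r=(k\log\frac m\delta)^{O(k)}$, all these errors for $i\le k$ are below $k^{-Ck}$ with probability $1-\delta/2$. By the coefficient bound in Lemma 1, every positive training sample then satisfies, at $w=w^*$,

$$\sigma>0,\qquad 3\le a\le R,\qquad -1\le b\le R,\qquad\text{where }R=k^{O(k)}. \tag{8}$$

Every negative sample has either $\sigma=0$ or $a\le0\le b$.

*An even and an odd statistic.* Let $s=3+\lceil\sqrt{(\log n)/k}\,\rceil$, and define

$$\Psi_j=\begin{cases}(ab)^{2s+1},& j\text{ even},\\ (a-b)(2a^2+2b^2)^s,& j\text{ odd}.\end{cases}$$

Both are nonpositive when $a\le0\le b$. For a sample satisfying (8), put $Z=\max(\Psi_0,\Psi_1)$. We claim that

$$1\le Z\le\bar Z:=(2R)^{4s+2},\qquad \min(\Psi_0,\Psi_1)\ge-2^{-s}Z. \tag{9}$$

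Indeed, $\Psi_0\ge1$ if $b\ge1$, and $\Psi_1\ge1$ if $b\le1$. The upper bound is immediate. For the last inequality there are three cases:

- If $-1\le b\le0$, then $|\Psi_0|/\Psi_1=\frac{a|b|}{a-b}\big(\frac{a^2b^2}{2a^2+2b^2}\big)^s\le2^{-s}$.
- If $0\le b\le a$, both statistics are nonnegative.
- If $b\ge a$, then $|\Psi_1|/\Psi_0=\frac{b-a}{ab}\big(\frac2{a^2}+\frac2{b^2}\big)^s\le2^{-s}$.

Next, for $j\ge J:=(4s+2)k$, the product $\sigma^j\Psi_j$ is a homogeneous polynomial of degree $j$ in $w$. To see this, regard $\Psi_j$ as a polynomial in variables $\nu_i=\mu_i/\sigma^i$, where $\nu_i$ has weight $i$. The substitution $\nu_i\mapsto(-1)^i\nu_i$ exchanges $a$ and $b$, and so multiplies $\Psi_j$ by $(-1)^j$. Each monomial therefore has a weight $j'\le J$ of the same parity as $j$. Multiplying it by $\sigma^j$ gives $\mu_2^{(j-j')/2}$ times a product of the $\mu_i$.

Let $\Phi_j(X)$ be the coefficient vector of this polynomial in $w$. It is computable in time $\mathsf{poly}(r,n^j)$. The polynomial vanishes when $\sigma=0$, so it is nonpositive at $w^*$ for every negative sample.

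*Some degree works.* Let $S$ be any nonempty set of positive training samples. Averages below are over $S$. Apply Lemma 3 to the second-moment matrices of these samples, and put $u_X=c_X\sigma_X$, evaluated at $w^*$. Rescale $w^*$ so that $\max_Xu_X=1$, which changes neither $a$ nor $b$. Then $\operatorname{avg}u^2\ge1/(16n)$.

Define $M(j)=\operatorname{avg}(u^jZ)$, with $M(0)=\operatorname{avg}Z$. For $j\ge2$ we have $M(j)\ge(16n)^{-j/2}$. The ratios $\lambda_j=M(j+1)/M(j)$ are at most 1, and they are nondecreasing by Cauchy–Schwarz. Hence

$$\lambda_J\ge\big(M(J)/M(0)\big)^{1/J}\ge(16n)^{-1/2}(2R)^{-1/k}\ge(nk)^{-C}. \tag{10}$$

Suppose that $\operatorname{avg}(u^j\Psi_j)<2^{-s}M(j)$ for all $J\le j\le J'$. Let $M'(j)$ be the contribution to $M(j)$ from samples with $\Psi_j=Z$. By (9), $M'(j)\le2^{1-s}M(j)$ throughout this range. A sample with $\Psi_j\ne Z$ has $\Psi_{j-1}=\Psi_{j+1}=Z$. So for $J<j<J'$, Cauchy–Schwarz gives

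$$M(j)\le M'(j)+\sqrt{M'(j-1)M'(j+1)}\le\tfrac12M(j)+2^{1-s}\sqrt{M(j-1)M(j+1)}.$$

Thus $\lambda_j\ge4^{s-2}\lambda_{j-1}$. Together with (10) and $\lambda_j\le1$, this is impossible for a suitable

$$J'=J+O\big(1+\log(nk)/s\big)=O\big(k+\sqrt{k\log n}\big).$$

Therefore some $j\in[J,J']$ has $\operatorname{avg}(u^j\Psi_j)\ge2^{-s}(16n)^{-J'/2}$.

*The learner.* For each $j\in[J,J']$, solve the linear program

$$\begin{aligned}\max_W\quad&\operatorname*{avg}_{X\in S}\ c_X^j\langle W,\Phi_j(X)\rangle\\ \text{subject to}\quad&c_X^j\langle W,\Phi_j(X)\rangle\le1&&\text{for }X\in S,\\ &\langle W,\Phi_j(X)\rangle\le0&&\text{for every negative sample }X.\end{aligned}$$

The vector of degree-$j$ monomials of $w^*$, divided by $\bar Z$, is feasible. So for some $j$ the optimum is at least $\theta=2^{-s}(16n)^{-J'/2}/\bar Z=(nk)^{-O(J')}$. Each term of the objective is at most 1. Hence the test $\langle W,\Phi_j(X)\rangle>0$ accepts at least a $\theta$ fraction of $S$, and it accepts no negative sample.

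Remove the accepted samples from $S$ and repeat. After $T=O(\theta^{-1}\log m)$ rounds, the disjunction of the tests is consistent with all training labels. It is a union of $T$ halfspaces in a feature space of dimension $n^{O(J')}$. Such unions have VC dimension at most $n^{O(J')}T\log T$, so $m=(nk)^{O(J')}\,\mathsf{poly}(\frac1\epsilon,\log\frac1\delta)$ suffices. □

## Lower Bounds

We now examine the assumptions in the statistical query model. A query is a $[-1,1]$-valued function of an entire bag and its label, and the answer is its expectation up to a tolerance. The *complexity* of a learner is the larger of its number of queries and its inverse tolerance. The bounds below restrict only learners of this kind. They hide parities, following Klivans and Sherstov (2007) and, in part (a), Daniely (2016).

**Theorem 5.** *The following lower bounds hold for statistical query learners that succeed with probability $2/3$. In (a)–(c), the task is to learn the bag concept with error $1/4$. In (b) and (c), $\pi$ is small and $d$ is sufficiently large in terms of $\pi$.*

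*(a) For halfspaces with unrestricted bags and $\pi=3/4$, the complexity is $d^{\Omega(\log d/\log\log d)}$.*

*(b) For halfspaces with log-concave bags, it is $d^{\Omega(\pi^{-1/4})}$.*

*(c) For APRs with log-concave bags, it is $d^{\Omega(\log(1/\pi)/\log\log(1/\pi))}$.*

*(d) For halfspaces with log-concave bags, $\pi=1/2$, $\gamma=0.4$, and no bound on the spread ratio, learning the instance concept with error $1/d$ has complexity $d^{\Omega(\log d)}$.*

*Proof.* We use the argument of Blum et al. (1994). Consider $N$ processes indexed by $z$, and pairwise orthogonal functions $\psi_z$ bounded by 1. Suppose each query has expectation $\alpha+\mathrm E[g\psi_z]$, where $\alpha$ and $|g|\le1$ do not depend on $z$. By Bessel's inequality, $\alpha$ is a valid answer at tolerance $\tau$ for all but $\tau^{-2}$ values of $z$. If each hypothesis is accurate for only $O(1)$ values of $z$, the complexity is therefore $\Omega(N^{1/3})$.

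Let $y$ be uniform in $\{0,1\}^{q\times D}$ with $D\ge q$. For $z\in[D]^q$, put $v=v(y)=\sum_iy_{i,z_i}$. In (a)–(c), the bag depends only on $y$ and is positive exactly when $v$ is odd. The argument then applies with $\psi_z=(-1)^v$ and $N=D^q$, since by Bessel's inequality a hypothesis has error at most $1/4$ for at most four values of $z$.

(a) Take $D=q$. To sample from the bag, draw a uniform $y'$ and list all monomials of degree $O(\sqrt q)$ in $(y',\,y\oplus y')$. Then $d=q^{O(\sqrt q)}$. The sum $v'=v(y')+v(y\oplus y')$ has the parity of $v$, mean $q$, and standard deviation at most $\sqrt q$. Let $\ell^*=-\prod_t\big((v'-t)^2-\frac12\big)$, over odd $t$ with $|t-q|\le2\sqrt q$. This score is positive exactly when $v'$ is one of these $t$. Chebyshev's inequality gives witness rate $3/4$, and $q^q=d^{\Omega(\log d/\log\log d)}$.

(b) Draw $(a,b)$ uniformly from the polygon with vertices $(t,\,t^2-\frac12)$, for odd $t\in[-1,q+3]$. The instance is $(y\otimes y,\ ay,\ b)$, so $d=O(D^4)$. Let $\ell^*=-v^2+2av-b$, which equals $\frac12-(v-t)^2$ at vertex $t$. For even $v$, the whole bag is negative. For odd $v$, the score is positive on the copy of the polygon shrunk toward vertex $v$ by the factor $1/(4(q+3)^2)$. The witness rate is thus $\Omega(q^{-4})$.

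(c) Draw $t$ uniformly from the points of $[-1,1]^q$ that satisfy $s\cdot t\le q-1$ for every sign vector $s$ with an even number of entries $+1$. The instance has coordinates $x_{ij}=(2y_{ij}-1)t_i$, so $d=qD$. The target requires $x_{i,z_i}>1-1/q$ for all $i$, which selects a corner of the cube. This corner misses the polytope when $v$ is even and lies inside it when $v$ is odd. The witness rate is at least $(2q)^{-q}$.

(d) Take an even $q\approx\frac12\log_2D$. Greedily choose $N\ge D^{q/2}2^{-q}=d^{\Omega(\log d)}$ vectors $z$ that pairwise agree in fewer than $q/2$ positions, where $d=qD+1$. Put $\psi_z=(-1)^v(1-v/q)^{q/2}$. Every parity in its Fourier expansion involves at least $q/2$ of the selected entries, so these functions are orthogonal and have mean zero. Also, $\psi_z=1$ when $v=0$, and $|\psi_z|\le e^{-1/2}$ otherwise.

Instances are $(t,ty)$, and $\ell^*=2^{-d}-tv$. The two labels are equally likely. A positive bag fixes a uniform $y$ and draws $t$ uniformly from $[-1,1]$. A negative bag is a point mass whose $t$ is uniform on $[0,1]$ and whose $y$ has density $1-\psi_z$, conditioned on $\ell^*\le0$. The conditioning changes query expectations by only $O(2^{-d})$.

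The witness rate is at least $1/2$, and the coverage is at least $(1-e^{-1/2})/(\frac32-e^{-1/2})>0.4$. The positive bags are common to all $z$, and on them any two targets disagree with total probability greater than $2^{-q}/5>2/d$. So each hypothesis has error at most $1/d$ for at most one $z$. □

## Conclusion

We have shown that modeling bags as distributions has computational benefits. With a constant witness rate, log-concave bags make bag concepts learnable in polynomial time for APRs and in time $d^{O(\sqrt{\log d})}$ for halfspaces. With coverage and a bounded spread ratio as well, halfspace instance concepts are properly learnable in polynomial time, and removing coverage makes fitting a halfspace NP-hard. We have not optimized the polynomials in these bounds. It remains open whether Theorem 4 can be made polynomial for fixed $\pi$, and which conditions give an analogue of Theorem 1 for APRs.
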